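# Pseudo weak sharp minimizers and the loss of order in pseudo metric subregularity without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Zhu proved that a local minimizer at which the subdifferential is pseudo metrically subregular of order $p$ is a $p$-order pseudo weak sharp minimizer, and that the converse holds for convex functions. We study the converse for finite dimensional nonconvex programs with analytic data and linearly independent active constraint gradients. Let $m$ be the number of active inequality constraints with zero multiplier. We prove that a $p$-order pseudo weak sharp minimizer yields pseudo metric subregularity of order $q=\max\{p,\frac32(p-1)\}$ if $m=0$, and of order $q=\max\{p,2(p-1)\}$ if $m=1$. Polynomial examples show that these orders cannot be lowered for any integer $p\ge 3-m$, and that for $m\ge2$ no order can be guaranteed, even when $p=1$. On the whole space or a half-space, with growth measured from the set of minimizers, a $C^{q+1}$ objective suffices, and for integer $p$ this degree of smoothness is optimal. In Hilbert space, a quartic polynomial with $p=3$ can fail subregularity of every order.

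**Keywords** Pseudo metric subregularity · Pseudo weak sharp minimizer · Quadratic growth · Strict complementarity

**Mathematics Subject Classification** 49J53 · 90C30 · 90C31

## 1 Introduction

Growth conditions and error bounds are two standard ways of describing a function near a minimizer, and it is often necessary to pass from one to the other. Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, with regular subdifferential $\hat\partial f$. Let $\bar x\in\operatorname{dom}(f)$ be a local minimizer and put $\operatorname{crit}(f):=(\hat\partial f)^{-1}(0)$.

Following Gfrerer [6] and Zhang and Zhu [13], we call $\hat\partial f$ *pseudo metrically subregular of order* $p\in[1,+\infty)$ at $(\bar x,0)$ if, for some $\tau,\delta>0$,
$$
\tau\|x-\bar x\|^{p-1}d(x,\operatorname{crit}(f))\le d(0,\hat\partial f(x))\quad\forall x\in B(\bar x,\delta).\tag{1.1}
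$$
As in [13], $\bar x$ is a *$p$-order pseudo weak sharp minimizer* if, for some $\kappa,\delta>0$,
$$
\kappa\|x-\bar x\|^{p-1}d(x,\operatorname{crit}(f))^2\le f(x)-f(\bar x)\quad\forall x\in B(\bar x,\delta).\tag{1.2}
$$
For $p=1$ these are metric subregularity and quadratic growth. Larger values of $p$ allow the moduli to vanish at $\bar x$, as they do when several branches of minimizers of a smooth function meet there.

By [13, Theorem 4.1], (1.1) always implies (1.2), and the two are equivalent if $f$ is convex. For $p=1$ this goes back to [1, 4]. We ask how much of the implication (1.2) $\Rightarrow$ (1.1) survives when convexity is replaced by smoothness.

Two cases are already understood.

- At an *isolated* minimizer no order is lost for analytic functions (Gwoździewicz [7]) or continuous semialgebraic functions (Drusvyatskiy and Ioffe [3] for $p=1$, Phạm [9] in general).
- For *$p=1$ and unconstrained $C^2$ functions*, Rebjock and Boumal [10, Proposition 2.8] proved that quadratic growth away from the set of minimizers implies the error bound, also at nonisolated minimizers.

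At nonisolated minimizers of nonsmooth semialgebraic functions the implication fails. Phạm [9, Example 4.2] showed this with $|s^2-t^4|$, disproving a conjecture from [3]. For $p>1$ it can fail even for an unconstrained polynomial.

**Example 1.1** Let $f(s,t)=(s^2-t^4)^2$ and $\bar x=(0,0)$. The critical points are the minimizers $s=\pm t^2$. Of the two factors $(s-t^2)^2$ and $(s+t^2)^2$, the smaller is at least $d((s,t),\operatorname{crit}(f))^2$ and the larger is at least $s^2+t^4$. Hence (1.2) holds with $p=5$. However, $\nabla f(0,t)=(0,8t^7)$, while $d((0,t),\operatorname{crit}(f))\ge t^2/4$ for small $t$. So (1.1) fails for every order below $6$.

We shall see that $6$ is the worst possible order for unconstrained analytic functions with $p=5$. To cover nonanalytic functions too, we measure growth from the minimizers, as in [10].

**Definition 1.1** Let $\bar x$ minimize $f$ on $B[\bar x,r]$ and let $S:=\{x\in B[\bar x,r]: f(x)=f(\bar x)\}$. We say that $f$ has *pseudo quadratic growth of order $p$* at $\bar x$ if, for some $\kappa,\delta>0$,
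$$
\kappa\|x-\bar x\|^{p-1}d(x,S)^2\le f(x)-f(\bar x)\quad\forall x\in B(\bar x,\delta).\tag{1.3}
$$

This property does not depend on $r$, and it implies (1.2). For the analytic programs considered below, (1.2) and (1.3) are equivalent.

For $m\in\{0,1\}$ define
$$
q_m(p):=\max\Big\{p,\ \frac{3-m}{2-m}\,(p-1)\Big\}.\tag{1.4}
$$
Consider a $C^\infty$ program with linearly independent active constraint gradients, in which $m$ active inequality constraints have zero multiplier. Under (1.3), our results are as follows.

| $m$ | Guaranteed order in (1.1) | No loss if | Lower bound from polynomial examples |
|---|---|---|---|
| $0$ | $\max\{p,\frac32(p-1)\}$ | $p\le3$ | matching for all integers $p\ge3$ |
| $1$ | $\max\{p,2(p-1)\}$ | $p\le2$ | matching for all integers $p\ge2$ |
| $\ge2$ | none | – | every order can fail, already for $p=1$ |

In particular, the implication of Rebjock and Boumal survives one violation of strict complementarity, but not two.

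Section 2 fixes notation and proves a two-point form of the Bochnak–Łojasiewicz inequality. Section 3 establishes the upper bound (1.4). Section 4 gives the lower bounds and examines the assumptions on smoothness and dimension.

## 2 Notations and preliminaries

The space $\mathbb R^n$ carries the Euclidean norm, and $B(x,r)$ and $B[x,r]$ are the open and closed balls. The letters $c$ and $C$ denote positive constants that may change from line to line. For $0\le m\le n$ let
$$
\Omega_m:=\mathbb R^m_+\times\mathbb R^{n-m}.
$$
We write $\delta_{\Omega_m}$ for its indicator function and $N(\Omega_m,x)$ for its normal cone. If $g$ is $C^1$ and $f=g+\delta_{\Omega_m}$, then (cf. [11])
$$
\hat\partial f(x)=\nabla g(x)+N(\Omega_m,x)\quad\forall x\in\Omega_m.
$$

All smoothness classes refer to a neighbourhood of the origin. For real $s\ge2$ and $l=\lfloor s\rfloor$, we write $g\in C^s$ if $g$ is $l$ times continuously differentiable and
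$$
\|D^lg(x)-D^lg(y)\|=o(\|x-y\|^{s-l})\quad\text{as }x,y\to0,\ x\ne y.
$$
For integer $s$ this is the usual class. If $P$ is the Taylor polynomial of degree $l$ of $g\in C^s$ at $0$, then
$$
\|D^i(g-P)(x)\|=o(\|x\|^{s-i})\quad\text{for }0\le i\le l.\tag{2.1}
$$

We write $g\in\operatorname{Lip}(s)$ if, for $l=\lceil s\rceil-1$, the derivative $D^lg$ exists and is Hölder continuous with exponent $s-l\in(0,1]$. Thus
$$
C^s\subset\operatorname{Lip}(s)\subset C^{s'}\quad\text{for }2\le s'<s.
$$
A function $R$ with $R(0)=0$ belongs to $\operatorname{Lip}(s)$ if it is $C^\infty$ off the origin and
$$
\|D^iR(x)\|\le C_i\|x\|^{s-i}\quad\text{for all }i\ge0\text{ and all small }x\neq0.\tag{2.2}
$$
Indeed, its derivatives of order less than $s$ then exist and vanish at $0$. The Hölder estimate follows from the mean value theorem if $\|x-y\|\le\frac12\max\{\|x\|,\|y\|\}$, and directly from (2.2) otherwise.

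We need the curve selection lemma (see [8]).

**Lemma 2.1** *Let $A\subset\mathbb R^N$ be defined near $0$ by finitely many real analytic equations and inequalities, and let $0$ lie in the closure of $A$. Then there is a real analytic arc $\gamma:(-1,1)\to\mathbb R^N$ with $\gamma(0)=0$ and $\gamma((0,1))\subset A$.*

The Bochnak–Łojasiewicz inequality [2] states that $|P(x)-P(0)|\le C\|x\|\,\|\nabla P(x)\|$ near $0$ for analytic $P$. A nonsmooth version is given in [9, Lemma 4.1]. The usual curve selection argument also gives the following two-point version. The second point is what will allow us to reach the optimal degree of smoothness.

**Lemma 2.2** *Let $P$ be real analytic near $0$ and let $0\le m\le n$. There exist $C,\delta>0$ such that*
$$
|P(x)-P(z)|\le C\big(\|x\|\,\|u-v\|+\|x-z\|\,\|v\|\big)\tag{2.3}
$$
*whenever $x,z,u,v\in B(0,\delta)$ satisfy*
$$
x,z\in\Omega_m,\qquad u\in\nabla P(x)+N(\Omega_m,x),\qquad v\in\nabla P(z)+N(\Omega_m,z).\tag{2.4}
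$$

*Proof* Suppose that no such $C,\delta$ exist. Then the origin lies in the closure of the set $A$ of all $(x,z,u,v,\varepsilon)$ satisfying (2.4) and
$$
\|x\|^2\|u-v\|^2+\|x-z\|^2\|v\|^2<\varepsilon^2\big(P(x)-P(z)\big)^2 .
$$
Condition (2.4) consists of analytic equations and inequalities. By Lemma 2.1 there is an analytic arc $(x,z,u,v,\varepsilon)(\tau)$ that starts at the origin and lies in $A$ for $\tau>0$. Put $H(\tau):=P(x(\tau))-P(z(\tau))$. Then $H(0)=0$ and $H(\tau)\ne0$ for $\tau>0$.

For $\tau>0$, both $x'(\tau)$ and $-x'(\tau)$ are tangent to $\Omega_m$ at $x(\tau)$. Hence $x'(\tau)$ is orthogonal to $N(\Omega_m,x(\tau))$, and likewise for $z$. It follows that
$$
H'=\langle u,x'\rangle-\langle v,z'\rangle=\langle u-v,x'\rangle+\langle v,x'-z'\rangle .
$$

If an analytic vector function $w\not\equiv0$ vanishes at $0$, then $\tau\|w'(\tau)\|/\|w(\tau)\|$ tends to its order of vanishing as $\tau\downarrow0$. So there is $K>0$ such that, for small $\tau>0$,
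$$
\tau\|x'\|\le K\|x\|,\qquad \tau\|x'-z'\|\le K\|x-z\|,\qquad \tau|H'|\ge\tfrac12|H|.
$$
The first two inequalities are trivial if $x\equiv0$ or $x\equiv z$, respectively. Therefore
$$
\tfrac12|H|\le K\big(\|x\|\,\|u-v\|+\|x-z\|\,\|v\|\big)\le2K|\varepsilon|\,|H| .
$$
This is impossible, since $\varepsilon(\tau)\to0$. □

**Remark 2.1** Let $g$ be analytic and let $0$ be a local minimizer of $f=g+\delta_{\Omega_m}$. Taking $P=g$ and $z=u=v=0$ in (2.3) shows that $\operatorname{crit}(f)$ and $S$ coincide near $0$. Hence (1.2) and (1.3) are equivalent for such $f$.

## 3 Pseudo metric subregularity of the subdifferential without convexity

In Lemma 3.1 and Theorem 3.1 we assume that $m\in\{0,1\}$, that $f=g+\delta_{\Omega_m}$, and that $f\ge f(0)=0$ on $B[0,r]$. The set $S$ is that of Definition 1.1. We write $d_S(x):=d(x,S)$, so that $d_S(x)\le\|x\|$.

For convex $f$, the proof in [13] rests on the inequality $d_S(x)\,d(0,\hat\partial f(x))\ge f(x)$. The next lemma replaces it. For $m=0$ its error term has order four rather than three. The reason is that the third derivative of a nonnegative function at a zero is controlled by its even derivatives, an idea familiar from Fefferman and Phong [5].

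**Lemma 3.1** *For $x\in\Omega_m$ near $0$ one has*
$$
d_S(x)\,d(0,\hat\partial f(x))\ge\tfrac12f(x)-E(x),\tag{3.1}
$$
*where*

(i) *$E(x)=M\,d_S(x)^{4-m}$ for some $M>0$, if $g\in C^{4-m}$;*

(ii) *$E(x)=o(d_S(x)^s)$ as $x\to0$, if $g\in C^s$ with $2\le s<4-m$.*

*Proof* Let $3\|x\|<r$, and let $z$ be a point of $S$ nearest to $x$. Define
$$
G(\tau):=g(z+\tau(x-z)),\qquad\tau\in[0,3].
$$
All points of this segment lie in $B[0,3\|x\|]$, and $z$ is a local minimizer of $f$. Every $u\in\hat\partial f(x)$ has the form $\nabla g(x)+\nu$ with $\langle\nu,x-z\rangle\ge0$. Thus
$$
\|u\|\,d_S(x)\ge\langle u,x-z\rangle\ge G'(1).\tag{3.2}
$$

Let $T$ be the Taylor polynomial of $G$ at $0$, of degree $3-m$ in case (i) and of degree $\lfloor s\rfloor\le3-m$ in case (ii). Then $T(0)=0$. By Taylor's theorem,
$$
e:=\max_{[0,3]}\big(|G-T|+|G'-T'|\big)
$$
is $O(d_S(x)^{4-m})$ in case (i) and $o(d_S(x)^s)$ in case (ii). There are three possibilities.

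*(a) $m=0$.* Here $\nabla g(z)=0$, so $T(\tau)=a\tau^2+b\tau^3$. Hence
$$
T'(1)=T(1)+\tfrac14T(2),\qquad\text{and}\qquad G(2)\ge0 .
$$

*(b) $m=1$ and $z$ is interior to $\Omega_1$.* Again $\nabla g(z)=0$, so $T(\tau)=a\tau^2$ and $T'(1)=2T(1)$.

*(c) $m=1$ and $z$ lies on the boundary of $\Omega_1$.* The ray from $z$ through $x$ stays in the half-space $\Omega_1$. Since $T(\tau)=a\tau+b\tau^2$,
$$
T'(1)=\tfrac12T(1)+\tfrac16T(3),\qquad\text{and}\qquad G(3)\ge0 .
$$

As $G(1)=f(x)\ge0$, each case gives $G'(1)\ge\frac12f(x)-3e$. Together with (3.2), this proves (3.1). □

We can now prove the main result.

**Theorem 3.1** *Let $m\in\{0,1\}$, $p\in[1,+\infty)$, $q:=q_m(p)$ and $g\in C^{q+1}$. Suppose that $f=g+\delta_{\Omega_m}$ has pseudo quadratic growth of order $p$ at $0$, with $f(0)=0$. Then there exist $c,\delta>0$ such that*
$$
d_S(x)\,d(0,\hat\partial f(x))\ge c\,\|x\|^{q-p}f(x)\quad\forall x\in\Omega_m\cap B(0,\delta).\tag{3.3}
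$$
*Consequently, $\operatorname{crit}(f)$ coincides with $S$ near $0$, and $\hat\partial f$ is pseudo metrically subregular of order $q$ at $(0,0)$.*

*Proof* First let $p<3-m$. Then $q=p$, and Lemma 3.1(ii) applies with $s=p+1$. By (1.3),
$$
d_S(x)^{p+1}\le\|x\|^{p-1}d_S(x)^2\le f(x)/\kappa .
$$
So $E(x)\le f(x)/4$ near $0$, and (3.3) holds with $c=1/4$.

Now let $p\ge3-m$, and put $k:=(p-1)/(2-m)$. Then
$$
k\ge1,\qquad q=p-1+k,\qquad q+1\ge4-m .
$$
Suppose that (3.3) fails for all $c,\delta$. Then there are $x_j\in\Omega_m$ with $x_j\to0$, and $u_j\in\hat\partial f(x_j)$, such that
$$
d_j\|u_j\|<\tfrac1j\,t_j^{k-1}f_j,\tag{3.4}
$$
where $t_j:=\|x_j\|$, $d_j:=d_S(x_j)$ and $f_j:=f(x_j)$. In particular, $f_j>0$ and $0<d_j\le t_j$.

We first show that $x_j$ cannot be too close to $S$. By (3.4) and Lemma 3.1(i), $f_j\le4Md_j^{4-m}$ for large $j$. Inserting this in (3.4) gives $u_j\to0$. Comparing it with (1.3) gives $\kappa t_j^{p-1}\le4Md_j^{2-m}$, that is,
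$$
d_j\ge c_1t_j^k\tag{3.5}
$$
for some $c_1>0$. From (3.4), (3.5) and (1.3) we obtain
$$
t_j\|u_j\|\le\frac{f_j}{c_1j}\qquad\text{and}\qquad t_j^qd_j\le\frac{t_j^{p-1}d_j^2}{c_1}\le\frac{f_j}{c_1\kappa}.\tag{3.6}
$$

Let $z_j$ be a point of $S$ nearest to $x_j$. For large $j$ we have $0\in\hat\partial f(z_j)$, and the segment $[z_j,x_j]$ lies in $B[0,2t_j]$. Write $g=P+R$, where $P$ is the Taylor polynomial of $g$ at $0$ of degree $\lfloor q+1\rfloor$. Put
$$
\tilde u_j:=u_j-\nabla R(x_j),\qquad\tilde v_j:=-\nabla R(z_j).
$$
Then $(x_j,z_j,\tilde u_j,\tilde v_j)$ satisfies (2.4) and tends to $0$. By (2.1) and the mean value theorem,
$$
\|\tilde v_j\|=o(t_j^q),\qquad\|\tilde u_j-\tilde v_j\|\le\|u_j\|+o(t_j^{q-1}d_j),\qquad|R(x_j)-R(z_j)|=o(t_j^qd_j).
$$
Lemma 2.2 now yields
$$
f_j=g(x_j)-g(z_j)\le|P(x_j)-P(z_j)|+|R(x_j)-R(z_j)|\le Ct_j\|u_j\|+o(t_j^qd_j).
$$
By (3.6) the right-hand side is $o(f_j)$, a contradiction. Hence (3.3) holds.

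In both cases, (3.3) and (1.3) give
$$
d(0,\hat\partial f(x))\ge c\kappa\|x\|^{q-1}d_S(x)
$$
near $0$. For $x\notin\Omega_m$ this is trivial, because $\hat\partial f(x)=\emptyset$. Since the points of $S$ near $0$ are critical, the remaining assertions follow. □

**Remark 3.1** In Theorem 3.1, hypothesis (1.3) cannot in general be weakened to (1.2). The function $g(t)=\int_0^ts^3\sin^2(1/s)\,ds$ is $C^2$ and satisfies $g(t)\ge ct^4$ near $0$. Its nonzero critical points are $\pm1/(j\pi)$, so $d(t,\operatorname{crit}(g))\le Ct^2$ and (1.2) holds with $p=1$. At $t=1/((j+\frac12)\pi)$, however, $g'(t)=t^3$ and $d(t,\operatorname{crit}(g))\ge ct^2$. Thus (1.1) fails for $p=1$.

Next consider a program in $\mathbb R^n$ with finitely many constraints,
$$
\text{minimize } g(x)\quad\text{subject to}\quad g_i(x)=0\ (i\in I_0),\qquad g_i(x)\ge0\ (i\in I_1).\tag{3.7}
$$
Let $f$ be the sum of $g$ and the indicator function of the feasible set. Constraints with positive multipliers can be removed by the familiar restriction to an active manifold (cf. [12] for such reductions of error bounds).

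**Corollary 3.1** *Let the data of (3.7) be $C^\infty$, and let $\bar x$ be a local minimizer at which the active constraint gradients are linearly independent. Suppose that the number $m$ of active inequality constraints with zero Lagrange multiplier is at most $1$. Let $p\in[1,+\infty)$.*

(i) *If $f$ has pseudo quadratic growth of order $p$ at $\bar x$, then $\hat\partial f$ is pseudo metrically subregular of order $q_m(p)$ at $(\bar x,0)$.*

(ii) *If the data are analytic, the same conclusion holds whenever $\bar x$ is a $p$-order pseudo weak sharp minimizer. In particular, (1.1) and (1.2) are then equivalent for $p\le3-m$.*

*Proof* The active constraint functions can be completed to a $C^\infty$ coordinate system centred at $\bar x$, which is analytic if the data are. This change of coordinates alters the norms and distances in (1.1)–(1.3) by bounded factors only. Restricting to the subspace given by the equality constraints does not change $d(0,\hat\partial f(x))$ at feasible points. So we may assume that $\bar x=0$ and $f=g+\delta_{\Omega_l}$, where $l$ is the number of active inequalities, with
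$$
\partial_ig(0)=0\quad(i\le m),\qquad\partial_ig(0)>0\quad(m<i\le l).
$$

Let $x\in\Omega_l$ be near $0$. If its $i$th coordinate is positive for some $m<i\le l$, then every element of $\hat\partial f(x)$ has $i$th coordinate $\partial_ig(x)\ge c$. Such a point is not critical, and it satisfies the required estimate trivially.

All other feasible points near $0$, including the minimizers, lie in the subspace $L$ on which the coordinates $m+1,\dots,l$ vanish. At these points, the orthogonal projection onto $L$ maps $\hat\partial f(x)$ into $\hat\partial(f|_L)(x)$. Applying Theorem 3.1 to $f|_L-f(0)$ proves (i).

Part (ii) follows from (i), Remark 2.1, and the implication (1.1) $\Rightarrow$ (1.2) of [13, Theorem 4.1(i)]. □

## 4 Optimality of the order and of the assumptions

We begin with the lower bounds on the order. In each example the gradient of the objective vanishes at the origin, so all $m$ sign constraints have zero multiplier.

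**Theorem 4.1** (i) *Let $m\in\{0,1\}$ and let $p\ge3-m$ be an integer. There is a polynomial $P_m$ in $3-m$ variables such that $f=P_m+\delta_{\Omega_m}$ has pseudo quadratic growth of order $p$ at $0$, while $\hat\partial f$ is not pseudo metrically subregular at $(0,0)$ of any order less than $q_m(p)$.*

(ii) *For every $m\ge2$ there is a quartic polynomial $g$ in $m+2$ variables such that $f=g+\delta_{\Omega_m}$ has pseudo quadratic growth of order $1$ at $0$, while $\hat\partial f$ is not pseudo metrically subregular at $(0,0)$ of any order.*

*Proof* By Remark 2.1, we may replace $\operatorname{crit}(f)$ by $S$ in (1.1).

(i) *The case $m=0$.* Put $k:=(p-1)/2\ge1$, identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and let
$$
P_0(w,t):=|w^2-t^{p-1}|^2 .
$$
If $\pm\omega$ are the complex square roots of $t^{p-1}$, then $P_0=|w-\omega|^2|w+\omega|^2$. The points $(\pm\omega,t)$ are zeros of $P_0$, so the smaller factor is at least $d_S(w,t)^2$. By the parallelogram law, the larger factor is at least
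$$
|w|^2+|t|^{p-1}\ge c\|(w,t)\|^{p-1}
$$
near $0$. This proves (1.3).

For small $t>0$ we have $\|\nabla P_0(0,t)\|=4k\,t^{4k-1}$. Every zero $(w',t')$ satisfies $|t'-t|\ge t/2$ or $|w'|\ge(t/2)^k$, so $d_S(0,t)\ge(t/2)^k$. Subregularity of order $q'$ therefore forces $t^{q'-1+k}\le Ct^{4k-1}$. Hence $q'\ge3k=q_0(p)$.

*The case $m=1$.* Put $k:=p-1\ge1$ and let
$$
P_1(w,t):=w(w-t^k)^2,\qquad(w,t)\in\mathbb R_+\times\mathbb R.
$$
Since $(0,t)$ is a zero, $w\ge d_S(w,t)$. Also $|w-t^k|\ge d_S(w,t)$: if $t^k\ge0$, then $(t^k,t)$ is a feasible zero, and otherwise $|w-t^k|\ge w$. The larger of $w$ and $|w-t^k|$ is at least $(w+|t|^k)/3$. Thus, near $0$,
$$
P_1(w,t)\ge\tfrac13(w+|t|^k)\,d_S(w,t)^2\ge c\|(w,t)\|^{p-1}d_S(w,t)^2 .
$$

Consider $x=(t^k/3,t)$ with small $t>0$. Here $\nabla P_1(x)=(0,\frac49k\,t^{3k-1})$. The functions $w$ and $w-t^k$ are Lipschitz near $0$, and both have absolute value at least $t^k/3$ at $x$. Hence $d_S(x)\ge ct^k$. Subregularity of order $q'$ forces $t^{q'-1+k}\le Ct^{3k-1}$, so $q'\ge2k=q_1(p)$.

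(ii) It suffices to treat $m=2$, since we may add nonnegative variables on which $g$ does not depend. For $x=(y_1,y_2,t,s)\in\mathbb R_+^2\times\mathbb R^2$, let
$$
g(x):=(y_1+y_2-t^2)^2+y_1(y_1+2y_2).
$$
The minimizers are given by $y_1=0$ and $y_2=t^2$. For feasible $x$ near $0$,
$$
d_S(x)\le y_1+|y_2-t^2|\le2y_1+|y_1+y_2-t^2|\le\sqrt{5g(x)} .
$$
So (1.3) holds with $p=1$.

At $x=(t^2/2,0,t,s)$ we have
$$
\nabla g(x)=(0,0,2t^3,0),\qquad d_S(x)\ge t^2/2,\qquad\|x\|\ge|s| .
$$
Fixing an arbitrarily small $s\ne0$ and letting $t\to0$ contradicts (1.1), whatever the order. □

The example in (ii) has a nearly critical curve at distance of order $t^2$ from the minimizers. This is the mechanism of Phạm's function $|s^2-t^4|$, realized here with a polynomial objective and two sign constraints.

We turn to smoothness. The next theorem shows that replacing $C^{q+1}$ by the slightly larger class $\operatorname{Lip}(q+1)$ can destroy any prescribed error bound. When $q=p$, a one-dimensional oscillation in the spirit of [3, Example 3.3] suffices. When $q>p$, we tilt the two wells of $P_m$ by an oscillating amount.

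**Theorem 4.2** *Let $m\in\{0,1\}$, let $p$ either lie in $[1,3-m]$ or be an integer greater than $3-m$, and put $q:=q_m(p)$. Let $\varphi:(0,+\infty)\to(0,+\infty)$ be nondecreasing. Then there is a function $g\in\operatorname{Lip}(q+1)$ of at most three variables such that $f=g+\delta_{\Omega_m}$ has pseudo quadratic growth of order $p$ at $0$ and*
$$
d(0,\hat\partial f(x_j))<\varphi\big(d(x_j,\operatorname{crit}(f))\big)\tag{4.1}
$$
*for a sequence $x_j\to0$ with $d(x_j,\operatorname{crit}(f))>0$. In particular, for $\varphi(t)=e^{-1/t}$, the mapping $\hat\partial f$ is not pseudo metrically subregular at $(0,0)$ of any order.*

*Proof* *Step 1: an oscillating coefficient.* Let $t_j:=2^{-j}$ for $j\ge1$. Take a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ supported in $(\frac34,\frac54)$, with $\psi(1)=1$. For $\lambda>1$ and numbers $\varepsilon_j\in(0,1)$, to be chosen later, define on $(0,1)$
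$$
\theta(t):=1-\sum_{j\ge1}(1-\varepsilon_j)\psi(t/t_j),\qquad\Theta(t):=\lambda t^{-\lambda}\int_0^ts^{\lambda-1}\theta(s)\,ds .
$$
The summands have disjoint supports. Hence $0<\theta\le1$, $\theta(t_j)=\varepsilon_j$ and $|\theta^{(i)}(t)|\le C_it^{-i}$. Moreover, $\theta=1$ on every interval $[\frac58t_j,\frac34t_j]$, and $t\Theta'=\lambda(\theta-\Theta)$. It follows that, for some $c_0>0$ depending only on $\lambda$,
$$
c_0\le\Theta\le1,\qquad|\Theta^{(i)}(t)|\le C_it^{-i},\qquad\big(t^\lambda\Theta(t)\big)'=\lambda t^{\lambda-1}\theta(t)>0.\tag{4.2}
$$

If $p\le3-m$, then $q=p$. Take $n=1$, $\lambda=p+1$, and $g(t):=|t|^{p+1}\Theta(|t|)$ with $g(0)=0$. By (4.2) and (2.2), $g\in\operatorname{Lip}(p+1)$, (1.3) holds, and $0$ is the only critical point. Since $g'(t_j)\le\lambda\varepsilon_j$, we obtain (4.1) by choosing $\lambda\varepsilon_j<\varphi(t_j)$.

From now on $p>3-m$ is an integer. Put
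$$
\sigma:=4-m,\qquad k:=\frac{p-1}{2-m}>1,\qquad\lambda:=\sigma k=q+k.
$$

*Step 2: tilting the wells.* For $t>0$, the polynomials of Theorem 4.1 satisfy $P_m(w,t)=t^\lambda V(w/t^k)$, where
$$
V(\zeta)=|\zeta^2-1|^2\ \text{ on }Z:=\mathbb C\quad(m=0),\qquad V(\zeta)=\zeta(\zeta-1)^2\ \text{ on }Z:=\mathbb R_+\quad(m=1).
$$
For small $\beta\ge0$ let
$$
V_\beta(\zeta):=V(\zeta)+\beta\operatorname{Re}\zeta-\mu(\beta),\qquad\mu(\beta):=\min_{\zeta\in Z}\big(V(\zeta)+\beta\operatorname{Re}\zeta\big).
$$

If $m=1$, then $\mu=0$ and $V_\beta(\zeta)=\zeta((\zeta-1)^2+\beta)$. In this case we set $a(\beta):=0$.

If $m=0$, let $a=a(\beta)\le-1$ solve $\beta=-4a(a^2-1)$. Expansion gives $\mu(\beta)=-(3a^2+1)(a^2-1)$ and
$$
V_\beta(\xi+\mathrm i\eta)=(\xi-a)^2\big((\xi+a)^2+2(a^2-1)\big)+\eta^2(2\xi^2+\eta^2+2).
$$

In both cases $a$ and $\mu$ are smooth up to $\beta=0$, with $\mu'=a$ and $V_\beta(a(\beta))=0$. The explicit formulas also show that
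$$
V_\beta(\zeta)\ge c\,|\zeta-a(\beta)|^2\quad\forall\zeta\in Z,\tag{4.3}
$$
uniformly for small $\beta$ bounded away from $0$.

The point $1$ is a minimizer of $V$ with positive definite Hessian. Fix $\rho\in(0,\frac14)$ such that $V$ is strictly convex on $B(1,2\rho)$. By the implicit function theorem, for small $\beta$ the function $V_\beta$ has exactly one critical point $b(\beta)$ in this ball. Moreover, $b$ is smooth and $b(0)=1$. The height $h(\beta):=V_\beta(b(\beta))$ satisfies
$$
h(0)=0,\qquad h'(0)=1-a(0)>0.
$$
Fix $\beta_0>0$ so small that $|b-1|\le\rho$ and $h'>0$ on $[0,\beta_0]$. Define
$$
\beta(t):=h^{-1}\big(h(\beta_0)\Theta(t)\big).
$$
By (4.2), $\beta(t)$ stays in a compact subinterval of $(0,\beta_0]$, and $|\beta^{(i)}(t)|\le C_it^{-i}$.

*Step 3: the function $g$.* Take a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,+\infty)$. Let $g:=P_m+R$, where $R(w,t):=0$ for $t\le0$ and
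$$
R(w,t):=\chi(|w|^2/t^2)\Big(\beta(t)\,t^q\operatorname{Re}w-\mu(\beta(t))\,t^{q+k}\Big)\quad\text{for }t>0 .
$$
The function $R$ is $C^\infty$ off the origin. It is supported in the cone $|w|\le2t$, on which $t$ is comparable to $\|(w,t)\|$. As $k>1$, it satisfies (2.2) with $s=q+1$. Hence $g\in\operatorname{Lip}(q+1)$. Furthermore,
$$
g(w,t)=t^\lambda V_{\beta(t)}(w/t^k)\quad\text{if }t>0\text{ and }|w|\le t.\tag{4.4}
$$

*Step 4: growth.* Let $x=(w,t)\in\Omega_m$ be near $0$. We check nonnegativity and (1.3) in three regions.

If $t\le0$, then $g=P_m$. The growth estimates in Theorem 4.1(i) used only zeros with the same coordinate $t$, so they remain valid.

If $t>0$ and $|w|\le t$, then $(a(\beta(t))t^k,t)$ is a feasible zero of $g$, by (4.4) and $k>1$. Since $\lambda-2k=p-1$, (4.3) gives
$$
g(x)\ge c\,t^{p-1}|w-a(\beta(t))t^k|^2\ge c\|x\|^{p-1}d_S(x)^2 .
$$

If $0<t<|w|$, then $t^k=o(|w|)$, so $P_m(x)\ge\frac12|w|^\sigma$. Also $|R(x)|\le C|w|^{q+1}$, and $q+1\ge p+1>\sigma$. Thus
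$$
g(x)\ge c\|x\|^\sigma\ge c\|x\|^{p-1}d_S(x)^2 .
$$

*Step 5: failure of the error bound.* Fix $t_*\in(0,1)$ with $(1+2\rho)t_*^{k-1}<1$. The open set
$$
U:=\{(w,t):\ 0<t<t_*,\ |w/t^k-1|<2\rho\}
$$
lies in the interior of $\Omega_m$, and (4.4) holds on it. In $U$ we have $\nabla_wg=0$ exactly on the curve $w=t^kb(\beta(t))$. On that curve, the chain rule and (4.2) give
$$
\partial_tg=\frac{d}{dt}\big(t^\lambda h(\beta(t))\big)=\lambda h(\beta_0)\,t^{\lambda-1}\theta(t)>0 .
$$
So $U$ contains no critical point. For $t_j<t_*$, the point $x_j:=(t_j^kb(\beta(t_j)),t_j)$ satisfies
$$
\|\nabla g(x_j)\|\le\lambda h(\beta_0)\varepsilon_j .
$$

This point belongs to the compact set $\{(w,t_j):|w/t_j^k-1|\le\rho\}\subset U$. Let $r_j>0$ be the distance from that set to the complement of $U$. Then $d(x_j,\operatorname{crit}(f))\ge r_j$. Neither $r_j$ nor $\beta_0$ depends on the sequence $(\varepsilon_i)$. Choosing $\lambda h(\beta_0)\varepsilon_j<\varphi(r_j)$ proves (4.1).

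Finally, (1.1) with order $q'$ implies $d(0,\hat\partial f(x))\ge\tau\,d(x,\operatorname{crit}(f))^{q'}$ near $0$. This is incompatible with (4.1) for $\varphi(t)=e^{-1/t}$. □

Since [13] works in Asplund spaces, we also consider infinite dimensions. For $m=0$ and $p<3$, the proof of Theorem 3.1 uses only Lemma 3.1(ii). It remains valid in every Banach space if the nearest point is replaced by any $z\in S$ with $\|x-z\|\le2d_S(x)$, which changes only the constants. At $p=3$ this is no longer so, even for a polynomial with a single critical point.

**Example 4.1** Let $t_j:=2^{-j}$ and $\varepsilon_j\in(0,1)$. For $x=(\xi_j)\in\ell_2$, define the continuous quartic polynomial
$$
g(x):=\|x\|^4+2\sum_{j\ge1}\xi_j^2\big((2\xi_j-3t_j)^2+\varepsilon_j\big).
$$
Since $g(x)\ge\|x\|^4$, condition (1.3) holds at $0$ with $p=3$. The $j$th coordinate of $\nabla g(x)$ is
$$
4\xi_j\Big(9(\xi_j-t_j)^2+\varepsilon_j+\sum_{i\ne j}\xi_i^2\Big).
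$$
Hence $\operatorname{crit}(g)=\{0\}$. If $e_j$ is the $j$th unit vector, then $\|\nabla g(t_je_j)\|=4t_j\varepsilon_j$. With $\varepsilon_j=\exp(-1/t_j)$, the gradient is therefore not pseudo metrically subregular at $(0,0)$ of any order.

## 5 Concluding remarks

For finite dimensional analytic programs with linearly independent active constraint gradients and $m\le1$, the implication (1.2) $\Rightarrow$ (1.1) of [13, Theorem 4.1(ii)] holds without convexity when $p\le3-m$. For larger integers $p$, the exact worst-case order is $q_m(p)$, and for $m\ge2$ there is no such order.

If $m\le1$ and $p>3-m$ is not an integer, Corollary 3.1 and Theorem 4.1 place the worst-case order for analytic programs between $q_m(\lfloor p\rfloor)$ and $q_m(p)$. We have not determined its exact value. For which nonintegers $p$ is the upper bound attained by analytic data?
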